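# Realising Prescribed Moments of a Random Vector in Any Dimension, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** − We give a condition, free of the dimension, under which prescribed tensors are exactly the first $m$ cumulants of a random vector. It suffices that their differences from the Gaussian cumulants have small spectral norm however they are flattened into matrices. For perturbations of either sign the condition is also necessary, up to factors polynomial in $m$ and a doubling of the order. It follows that every nonnegative polynomial is a sum of products of lower degree polynomials with dimension-free total weight. We also show that a ridge on the covariance absorbs the sampling errors in all moments up to order $m$. This gives rigorous guarantees for novelty detection and minimax classification from higher moments.

## 1 Introduction

Many learning algorithms estimate a few moments and then reason about all distributions having those moments. The minimax classifier of Lanckriet *et al.* [2] is an example. Shawe-Taylor and Cristianini [1] showed that empirical moments of every order are accurate in Frobenius norm at a rate independent of the dimension. They used the first two orders to analyse that classifier, and Delage and Ye [3] carried the approach into robust optimisation.

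There is an obstacle to using the higher orders. An error in a covariance matrix can be absorbed by a ridge, because the error plus a suitable multiple of the identity is itself the covariance of some noise. The corresponding step at higher orders requires us to know which tensors are the moments of a distribution. This is the truncated moment problem. The criterion of Curto and Fialkow [4] requires a search for a flat extension of the moment matrix. Optimal probability bounds from four moments are NP-hard to compute [5]. Positive semidefiniteness of the moment matrix is necessary, but Blekherman's volume estimates [6] show that it is far from sufficient in high dimension.

Our main result is that a ridge works at every order, with no loss in the dimension. Let $T_2,\dots,T_m$ be symmetric tensors, and suppose that every flattening of $T_k$ into a matrix has spectral norm at most $\rho^k$. Then for $\sigma\ge4m^2\rho$,

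$$\sigma^2I+T_2,\quad T_3,\quad\dots,\quad T_m$$

are exactly the cumulants of a random vector. We also prove a converse, which identifies the flattening norm as the right measure of an error whose sign is unknown.

The best general dimension-free condition we know of asks for a small Frobenius norm. It follows from duality and hypercontractivity, by the argument that O'Donnell and Zhao [7] gave on the discrete cube. For a typical tensor on $\mathbb R^d$ our condition allows perturbations larger by a factor of order $\sqrt d$, and we show that this order cannot be improved. Laws with a cumulant of special form, such as rank one, are constructed for minimax lower bounds in [8].

The proof draws on several earlier ideas. Matching moments by a polynomial transformation of a Gaussian goes back to Cornish and Fisher and to Fleishman [9], and was developed in fixed dimension by Davie [10]. Bounding a sum over a graph by writing it as a product of operators is the method of Mingo and Speicher [11]. The flattening norm appears in the central limit theorem of De and Servedio [12]. What is new, to our knowledge, is that the equations for the transformation are a contraction in this norm, uniformly in the dimension.

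Section 2 proves the main result and its converse. Section 3 draws consequences for the moment problem and for nonnegative polynomials. Section 4 treats sample moments, novelty detection and minimax classification. Section 5 records what remains open.

## 2 Base Result

We ask when given tensors are the cumulants of a random vector. All tensors are over $\mathbb R^d$, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. We write $T[u^k]=\langle T,u^{\otimes k}\rangle$. The symbols $c_m,C_m$ denote positive constants depending only on $m$, whose values may change.

The cumulants of $Z$ are the symmetric tensors defined by

$$\ln\mathbb Ee^{\langle u,Z\rangle}=\sum_{k\ge1}\frac{\kappa_k[u^k]}{k!}.$$

Generating functions are always formal series, truncated at the order under discussion. The first $m$ cumulants and the first $m$ moments determine each other, and cumulants add under convolution. We call $(\kappa_1,\dots,\kappa_m)$ *realisable* if it comes from a random vector with finite moments of order $m$.

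Splitting the index positions of a tensor into two nonempty sets turns it into a matrix, called a *flattening*. Let $\|T\|_\flat$ be the largest spectral norm of a flattening of $T$. Equivalently,

$$\|T\|_\flat=\max\,\langle T,A\otimes B\rangle, \tag{1}$$

where $A$ and $B$ have unit Frobenius norm and occupy complementary nonempty sets of positions. Symmetrisation does not increase this norm, and $\|T\|_F/\sqrt d\le\|T\|_\flat\le\|T\|_F$. For a sequence $T=(T_k)$ of symmetric tensors, with $T_k$ of order $k$, put

$$\rho_m(T)=\max_{2\le k\le m}\|T_k\|_\flat^{1/k}.$$

Let $Y$ be a standard Gaussian vector. The Hermite tensors are defined by $e^{\langle u,y\rangle-\|u\|^2/2}=\sum_jH_j(y)[u^j]/j!$. They satisfy

$$\mathbb E\langle A,H_j(Y)\rangle^2\le j!\,\|A\|_F^2, \tag{2}$$

with equality for symmetric $A$. We quote the classical diagram formula.

**Theorem 1** *(see [13, Chapter 7]) For $v=1,\dots,k$ let $W_v$ be an entry of $H_{j_v}(Y)$, where $j_v\ge1$. Give vertex $v$ a set of $j_v$ legs, labelled by the indices of that entry. The joint cumulant of $W_1,\dots,W_k$ is the number of pairings of all the legs in which paired legs have equal labels, paired legs belong to different vertices, and the resulting multigraph is connected.*

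The formula will produce *networks*. A network is a connected multigraph without loops, with a tensor at each vertex. Each edge joins an index position at one end to an index position at the other, and no position is used twice. Summing over the joined indices leaves a tensor in the remaining *free* positions, which is the value of the network.

Cycles in a network can contribute powers of $d$, as in the trace of a product of matrices. The next lemma shows that a free position at every vertex prevents this.

**Lemma 2** *Suppose a network has at least two vertices, carries tensors $B_v$, and has a free position at every vertex. Then its value $W$ satisfies $\|W\|_\flat\le\prod_v\|B_v\|_\flat$.*

**Proof.** Split the free positions into two nonempty sets, called inputs and outputs. We first list the vertices so that each has

(a) an input position or an earlier neighbour, and

(b) an output position or a later neighbour.

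This is a form of the $st$-numbering of graph theory. Begin with a simple path, possibly a single vertex, from a vertex with an input position to a vertex with an output position. Its vertices, listed in order, satisfy (a) and (b).

While vertices remain, choose one adjacent to a listed vertex. If it has an input position, put it at the front of the list. Otherwise it has an output position, and we put it at the back. The new vertex satisfies (a) and (b), and the others continue to do so.

Now evaluate the flattening of $W$ on an input tensor by processing the vertices in this order. At each stage we hold a tensor indexed by the inputs of unprocessed vertices, the outputs of processed vertices, and the edges between the two groups.

Processing $v$ applies $B_v$ as a linear map from its inputs and its edges to earlier vertices, into its outputs and its edges to later vertices. It applies the identity to all other factors. By (a) and (b) this map is a flattening of $B_v$, so the step has operator norm at most $\|B_v\|_\flat$. Multiplying these bounds proves the lemma. ■

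We look for the required random vector in the form

$$Z_i=Y_i+\sum_{j=2}^m\ \sum_{i_2,\dots,i_j}(B_j)_{i\,i_2\dots i_j}\,H_{j-1}(Y)_{i_2\dots i_j}, \tag{3}$$

where $B_j$ is an unknown symmetric tensor of order $j$. This vector has mean zero.

Fix $2\le k\le m$. Expand the joint cumulant of $Z_{i_1},\dots,Z_{i_k}$ by multilinearity and apply Theorem 1. Call one of the $k$ vertices *plain* if it takes the term $Y_i$ from (3), and *marked* if it takes a term containing some $B_j$. Let $n$ be the number of marked vertices.

If $n=0$, a connected diagram exists only for $k=2$, and it contributes $I$. If $n\ge1$, connectedness forces each plain vertex to be paired with a leg of a marked vertex. That leg then becomes a free position.

If $n=1$, the marked vertex must carry $B_k$. There are $k$ choices for this vertex and $(k-1)!$ pairings, so the contribution is $k!B_k$. Therefore

$$\kappa_k(Z)=\mathbf 1_{\{k=2\}}I+k!\,B_k+N_k(B), \tag{4}$$

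where $N_k(B)$ collects the diagrams with $n\ge2$.

Each of these diagrams is a network on its marked vertices. Every marked vertex keeps its own index $i$ from (3) as a free position, so Lemma 2 applies.

Consider such a network with $s$ edges, and let $L$ be the sum of the orders of its tensors. Then

$$L=k+2s\le nm,\qquad n\le k\le m,\qquad n\le s+1\le2s.$$

In particular $L\le m^2$ and $L\le2sm$, so $L^2\le2sm^3$.

We count the diagrams with given $n$ and $s$. There are at most $k^n/n!$ choices of marked vertices. Their orders have a fixed sum, so can be chosen in at most $m^{n-1}\le m^s$ ways. The marked vertices have $L-n$ legs, to which the $k-n$ plain vertices can be attached in $(L-n)!/(2s)!$ ways. The remaining legs can be paired in at most $(2s)!/(2^ss!)$ ways.

Since $k\le L$ and $(L-n)!\le k!\,L^{2s-n}$, the number of diagrams is at most

$$\frac{k!}{n!}\,\frac{m^sL^{2s}}{2^ss!}\le\frac{k!}{n!}\,\frac{(sm^4)^s}{s!}\le\frac{k!}{n!}\,(em^4)^s. \tag{5}$$

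Put $t=1/(4m^2)$, and give sequences $B=(B_2,\dots,B_m)$ the norm $|B|=\max_jt^{-j}\|B_j\|_\flat$. Suppose $|B|,|B'|\le1$. Change the tensors of a network from $B$ to $B'$ one vertex at a time. By Lemma 2 its value changes by at most $n\,t^{k+2s}|B-B'|$ in the norm $\|\cdot\|_\flat$. With (5) this gives

$$\frac{\|N_k(B)-N_k(B')\|_\flat}{k!\,t^k}\le|B-B'|\sum_{n\ge2}\frac1{(n-1)!}\sum_{s\ge1}\Big(\frac e{16}\Big)^s\le\frac12|B-B'|, \tag{6}$$

because $(e-1)e/(16-e)<1/2$.

Suppose now that $\rho_m(T)\le t$, and consider the map

$$B\longmapsto\Big(\frac{T_k-N_k(B)}{k!}\Big)_{k=2}^m. \tag{7}$$

It sends $0$ to a point of norm at most $1/2$. By (6) it is therefore a contraction of the closed unit ball into itself. At its fixed point, (4) reads $\kappa_k(Z)=\mathbf 1_{\{k=2\}}I+T_k$.

Apply this to the tensors $T_k/\sigma^k$ and replace $Z$ by $T_1+\sigma Z$. We obtain our main result.

**Theorem 3** *Let $m\ge2$ and $d\ge1$, and let $T_k$ be a symmetric tensor of order $k$ on $\mathbb R^d$ for $k=1,\dots,m$. If $\sigma\ge4m^2\rho_m(T)$, then*

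$$(T_1,\ \sigma^2I+T_2,\ T_3,\ \dots,\ T_m)$$

*is realisable. It is realised by a polynomial of degree at most $m-1$ in a standard Gaussian vector of $\mathbb R^d$.*

For fixed $m$ the hypothesis can be checked in time polynomial in $d$. The construction is also effective. Each iteration of (7) takes polynomially many arithmetic operations and at least halves the error in $B$.

We turn to the converse. A sequence of cumulants up to order $2j$, realisable or not, defines a linear functional $\mathcal L$ on polynomials of degree at most $2j$. We call the sequence *positive* if $\mathcal L(p^2)\ge0$ whenever $\deg p\le j$. This says that the moment matrix is positive semidefinite, and every realisable sequence has this property.

**Theorem 4** *Let $m\ge2$ and $\sigma>0$. Suppose that the two sequences*

$$(0,\ \sigma^2I+T_2,\ T_3,\dots,T_{2m-2})\quad\text{and}\quad(0,\ \sigma^2I-T_2,\ -T_3,\dots,-T_{2m-2})$$

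*are positive. Then $\rho_m(T)\le3m\sigma$.*

**Proof.** Positivity on linear polynomials gives $\|T_2\|_\flat\le\sigma^2$. For the higher orders, rescale so that $2\sigma^2=1$.

Let $\mathcal L_+$ and $\mathcal L_-$ be the two functionals, acting on variables $x$ and $y$ respectively. Let $K$ be the cumulant generating function of $\mathcal L_+$. A Kronecker product of positive semidefinite matrices is positive semidefinite, so $\mathcal L=\mathcal L_+\otimes\mathcal L_-$ is nonnegative on squares of polynomials of degree at most $m-1$. Under $\mathcal L$, the vector $x+y$ has standard Gaussian moments up to order $2m-2$.

For $j\le m-1$ set $A_j(x)=\mathcal L_-H_j(x+y)$. The generating function of these tensors is

$$\sum_jA_j(x)[u^j]/j!=e^{\langle u,x\rangle-K(u)}.$$

Given a tensor $U$ of order $j$, put $h=\langle U,H_j(x+y)\rangle$ and $a=\langle U,A_j(x)\rangle=\mathcal L_-h$. Then

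$$0\le\mathcal L\big((h-a)^2\big)=\mathcal L(h^2)-\mathcal L_+(a^2).$$

By (2), $\mathcal L_+(a^2)\le j!\|U\|_F^2$. The Cauchy–Schwarz inequality for $\mathcal L_+$ now shows that

$$F_{jl}=\frac{\mathcal L_+(A_j\otimes A_l)}{j!\,l!},\qquad1\le j,l\le m-1,$$

has spectral norm at most $1$ as a $d^j\times d^l$ matrix.

Multiply the generating functions in $u$ and $v$, apply $\mathcal L_+$, and take logarithms. In degrees at most $m-1$ in each of $u$ and $v$, this gives

$$K(u+v)-K(u)-K(v)=\ln\Big(1+\sum_{j,l\ge1}F_{jl}[u^j,v^l]\Big).$$

Fix $j,l\ge1$ with $3\le k=j+l\le m$, and compare terms of bidegree $(j,l)$. On the left we have $T_k[u^j,v^l]/(j!\,l!)$.

On the right there is one term for each pair of compositions of $j$ and $l$ with equally many parts. There are at most $2^{j-1}2^{l-1}$ such pairs. Each term has a coefficient of modulus at most $1$. Its matrix is a Kronecker product of matrices $F_{j'l'}$, with the symmetrising projection applied on each side, and so has norm at most $1$.

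Hence $\|T_k\|_\flat\le(k-1)!\,2^{k-2}\le(2k)^k$. Undoing the rescaling gives $\|T_k\|_\flat\le(2\sqrt2\,k\sigma)^k\le(3m\sigma)^k$. ■

## 3 First Applications

Taken together, the two theorems say that the semidefinite test solves the two-signed moment problem up to a factor independent of the dimension.

**Corollary 5** *If the two sequences of Theorem 4 are positive, then both are realisable up to order $m$ once $\sigma$ is replaced by $12m^3\sigma$.*

**Proof.** Theorem 4 gives $4m^2\rho_m(\pm T)\le12m^3\sigma$, so Theorem 3 applies. ■

Although Theorem 3 perturbs a Gaussian, it describes the room available around every distribution. Let $P$ have cumulants $\kappa=(\kappa_1,\dots,\kappa_m)$. Define its *Gaussian margin* $g(P)$ as the supremum of those $\sigma\ge0$ for which $\kappa$ remains realisable when $\sigma^2I$ is subtracted from $\kappa_2$. Convolving with a Gaussian shows that every $\sigma<g(P)$ has this property.

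**Corollary 6** *Let $b(P)$ be the supremum of those $\rho$ such that $\kappa+T$ is realisable whenever $\rho_m(T)\le\rho$. For every $P$ with finite moments of order $m$,*

$$\frac{g(P)}{4m^2}\le b(P)\le g(P).$$

**Proof.** For the upper bound take $T_2=-\rho^2I$ and all other $T_k$ zero. For the lower bound take $\sigma<g(P)$ and a law realising $\kappa$ with $\sigma^2I$ removed. When $\rho_m(T)\le\sigma/(4m^2)$, convolve it with the law supplied by Theorem 3. ■

Theorem 4 uses both signs and about twice as many moments. In a typical direction neither is needed for sharpness.

**Proposition 7** *Fix an even $m\ge4$. Let $G$ be the symmetrisation of an order $m$ tensor with independent standard Gaussian entries. Let $t_\star$ be the supremum of those $t$ for which $(0,I,0,\dots,0,tG)$ is realisable. With probability tending to one as $d\to\infty$,*

$$c_md^{-(m-1)/2}\le\frac{(4m^2)^{-m}}{\|G\|_\flat}\le t_\star\le C_md^{-(m-1)/2}.$$

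**Proof.** Put $\gamma=\max_{\|u\|=1}|G[u^m]|$. With probability tending to one,

$$\|G\|_\flat\le3d^{(m-1)/2},\quad\|G\|_F^2\ge c_md^m,\quad|\langle G,I^{\otimes m/2}\rangle|\le d^{m/2},\quad\gamma\le C_m\sqrt d.$$

The first bound holds because every flattening of the unsymmetrised tensor is a Gaussian matrix. The second concerns a $\chi^2$ variable with $\binom{d+m-1}m$ degrees of freedom. The third concerns a centred Gaussian of variance at most $d^{m/2}$. The fourth is the standard covering estimate [14].

The lower bounds follow from Theorem 3. If $Z$ realises the sequence for some $t>0$, then $\mathbb EZ^{\otimes m}=\mathbb EY^{\otimes m}+tG$. Hence

$$t\|G\|_F^2\le\gamma\big(\mathbb E\|Z\|^m+\mathbb E\|Y\|^m\big)\le C_md^{(m+1)/2}(1+t),$$

which gives the upper bound for large $d$. ■

The Frobenius condition reaches only $t$ of order $d^{-m/2}$ here.

Our next application is the dual form of Theorem 3. Write $\|p\|_q$ for the $L^q$ norm of $p(Y)$. If $f=\sum_jp_j^2$, then $\sum_j\|p_j\|_2^2=\mathbb Ef(Y)$. Hilbert showed that a nonnegative polynomial need not be a sum of squares. A dimension-free substitute holds if squares are replaced by products.

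**Theorem 8** *Every nonnegative polynomial $f$ of degree $m\ge2$, in any number of variables, is a finite sum*

$$f=\sum_jp_jq_j\qquad\text{with}\qquad\sum_j\|p_j\|_2\|q_j\|_2\le C_m\,\mathbb Ef(Y),$$

*where every factor has degree less than $m$ and $\deg p_j+\deg q_j\le m$. Moreover, for every integer $s\ge1$, some sum of $s$ such products is within $C_m\mathbb Ef(Y)/\sqrt s$ of $f$ in $L^2$.*

**Proof.** Let $F$ be the symmetric tensor of the leading form of $f$. Let $T$ be symmetric of order $m$ with $\|T\|_\flat\le(4m^2)^{-m}$. Theorem 3 gives a vector $Z$ whose moments below order $m$ are those of $Y$, and with $\mathbb EZ^{\otimes m}=\mathbb EY^{\otimes m}-T$. Therefore

$$0\le\mathbb Ef(Z)=\mathbb Ef(Y)-\langle F,T\rangle.$$

The bound $\langle F,T\rangle\le\mathbb Ef(Y)$ extends to nonsymmetric $T$ by symmetrisation. So the norm of $F$ dual to $\|\cdot\|_\flat$ is at most $(4m^2)^m\mathbb Ef(Y)$. By (1), the dual unit ball is the convex hull of the unit products $A\otimes B$. Hence

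$$F[x^m]=\sum_jA_j[x^{a_j}]\,B_j[x^{m-a_j}],\qquad\sum_j\|A_j\|_F\|B_j\|_F\le(4m^2)^m\,\mathbb Ef(Y),$$

with $1\le a_j\le m-1$.

Put $p_j=\langle A_j,H_{a_j}\rangle$ and $q_j=\langle B_j,H_{m-a_j}\rangle$. By (2), $\sum_j\|p_j\|_2\|q_j\|_2\le C_m\mathbb Ef(Y)$. The remainder $h=f-\sum_jp_jq_j$ has degree less than $m$, and $\|h\|_1\le C_m\mathbb Ef(Y)$.

Hypercontractivity gives $\|p\|_2\le C_m\|p\|_1$ for all polynomials of degree at most $m$ [15, Chapter 5]. We may therefore take $1\cdot h$ as the final product.

The last assertion follows from Maurey's sampling argument. Let $w_j=\|p_j\|_2\|q_j\|_2$ and $w=\sum_jw_j$. Choose the polynomial $(w/w_j)p_jq_j$ with probability $w_j/w$. It has mean $f$, and its $L^2$ norm is at most $C_mw$ by hypercontractivity. The average of $s$ independent choices has mean squared distance at most $C_m^2w^2/s$ from $f$. ■

Unequal degrees are essential for $m\ge4$. In the notation of Proposition 7, take $f=\|x\|^m-G[x^m]/\gamma$. Then $f\ge0$, $\mathbb Ef(Y)\le C_md^{m/2}$ and $|\langle F,G\rangle|\ge c_md^{m-1/2}$. The square flattening of $G$ has norm at most $3d^{m/4}$ with probability tending to one. Factors of degree at most $m/2$ would therefore need total weight at least $c_md^{(m-2)/4}\,\mathbb Ef(Y)$.

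## 4 Minimax Bounds from Sample Moments

We now return to the setting of [1]. The feature vector $X$ has an arbitrary law $P$ supported in the ball of radius $R$ about the origin of $\mathbb R^d$. Let $\hat P$ be the empirical law of $\ell$ independent examples, and let $M_k$ and $\hat M_k$ be the true and empirical moment tensors. Put

$$\lambda=\|\mathbb EXX'\|>0,\qquad r=R^2/\lambda\ge1,$$

where the norm is the spectral norm. The ratio $r$ is an effective dimension, and $d$ itself will not enter the upper bounds. We write $N_\sigma$ for the law $N(0,\sigma^2I)$.

The first step is to see that sample moments are more accurate in the flattening norm than in the Frobenius norm.

**Lemma 9** *Let $\delta\in(0,1)$ and $\eta=\sqrt{\ln(2r/\delta)/\ell}$. With probability at least $1-\delta$,*

$$\|\hat M_k-M_k\|_F\le C_mR^k\eta\quad(1\le k\le m),$$

$$\|\hat M_k-M_k\|_\flat\le C_mR^k\big(\eta/\sqrt r+\eta^2\big)\quad(2\le k\le m).$$

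*Furthermore $\|M_k\|_F\le R^k/\sqrt r$ for all $k\ge1$.*

**Proof.** Take $R=1$, so that $\lambda=1/r$. Theorem 3 of [1], applied to $X^{\otimes k}$, bounds the Frobenius error by $(2+\sqrt{2\ln(1/\delta')})/\sqrt\ell$ with probability at least $1-\delta'$.

For $j\ge1$ let $V_j=\mathbb E(XX')^{\otimes j}$. Its trace is at most $1$. Its spectral norm is at most $\lambda$, since $(XX')^{\otimes j}\preceq XX'\otimes I$. For a tensor $U$ with $\|U\|_F=1$ we get $\langle M_j,U\rangle^2\le\langle U,V_jU\rangle\le\lambda$. This proves the last assertion.

A flattening of $X^{\otimes k}-M_k$ is a centred random matrix $S$ with $\|S\|\le2$. It satisfies $\mathbb ESS'\preceq V_j$ and $\mathbb ES'S\preceq V_{k-j}$ for some $1\le j<k$. Enlarge each of these two upper bounds along a top eigenvector until its norm is exactly $\lambda$. Their traces remain at most $2$.

We use the matrix Bernstein inequality with intrinsic dimension [16, Theorem 7.3.1]. For variance bounds of norm $v$ and total trace $\tau$, and summands of norm at most $b$, it bounds the norm of the average of $\ell$ independent copies by

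$$C\big(\sqrt{v\Lambda/\ell}+b\Lambda/\ell\big),\qquad\Lambda=\ln\frac{4\tau}{v\delta'},$$

with probability at least $1-\delta'$. Here $v=\lambda$, $\tau\le4$ and $b=2$. A union bound over $j$ and $k$, with $\delta'=\delta/(2m^2)$, completes the proof. ■

The cumulants of $\hat P*N_\sigma$ are the sample cumulants with a ridge $\sigma^2I$ added to the covariance. We can now show that they belong to a distribution containing almost all of the smoothed true law.

**Theorem 10** *Let $m\ge2$, $0<\sigma^2\le\lambda$ and $\varepsilon,\delta\in(0,1)$. Suppose that*

$$\ell\ge\frac{C_m}{\varepsilon^2}\;r^{m-1}\Big(\frac\lambda{\sigma^2}\Big)^m\ln\frac{2r}\delta. \tag{8}$$

*Then with probability at least $1-\delta$ the following hold.*

*(i) There is a probability law $Q\ge(1-\varepsilon)\,P*N_\sigma$ with the same moments as $\hat P*N_\sigma$ up to order $m$.*

*(ii) If $g(P)>\sigma$, there is a probability law $Q\ge(1-\varepsilon)P$ with the same moments as $\hat P$ up to order $m$.*

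**Proof.** Take $R=1$, so that $\sigma^2\le\lambda\le1$, and assume the bounds of Lemma 9. Put $\theta=\eta/\varepsilon$. Condition (8) gives $\theta\sqrt\lambda\le a\sigma^m$, where $a\le1$ can be made as small as we wish by increasing its constant. Hence $\theta\le a\sigma^{m-1}\le1$ and $\theta^2\le a\sigma^m$.

Let $M(u)$ and $\hat M(u)$ be the moment generating functions of $P$ and $\hat P$. Define symmetric tensors $T_k$ by

$$\sum_{k=1}^m\frac{T_k[u^k]}{k!}=\ln\Big(1+\frac{\hat M(u)-M(u)}{\varepsilon M(u)}\Big). \tag{9}$$

Write $D_k=(\hat M_k-M_k)/\varepsilon$. Expanding (9) expresses $T_k-D_k$ as a linear combination of symmetrised tensor products, with coefficients depending only on $k$. Each product has at least two factors from the $D_j$ and $M_j$ with $j\ge1$, and at least one factor is a $D_j$.

A product with exactly one factor $D_j$ also contains some $M_i$, so its Frobenius norm is at most $C_m\theta\sqrt\lambda$. Every other product has Frobenius norm at most $C_m\theta^2$. Using the flattening bound of Lemma 9 for $D_k$ itself, we obtain

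$$\|T_k\|_\flat\le C_m\big(\theta\sqrt\lambda+\theta^2\big)\le2C_ma\,\sigma^m\le\Big(\frac\sigma{4m^2}\Big)^k,\qquad2\le k\le m,$$

once $a$ is small enough.

By Theorem 3 there is a law $\nu$ whose moment generating function up to order $m$ is

$$e^{\sigma^2\|u\|^2/2}\Big(1+\frac{\hat M(u)-M(u)}{\varepsilon M(u)}\Big).$$

The mixture $Q=(1-\varepsilon)P*N_\sigma+\varepsilon P*\nu$ has generating function $e^{\sigma^2\|u\|^2/2}\hat M(u)$. This proves (i).

For (ii), let $P_0$ be a law with generating function $e^{-\sigma^2\|u\|^2/2}M(u)$ up to order $m$, and take $Q=(1-\varepsilon)P+\varepsilon P_0*\nu$. ■

Using only Frobenius norms, the same argument would need $r^m$ in place of $r^{m-1}$. For even $m$, the dependence on $r$ and $\varepsilon$ in (i) is optimal apart from the logarithm.

**Proposition 11** *Let $m$ be even, let $d$ be large, and let $P$ be uniform on the sphere of radius $\sqrt d$, so that $\lambda=1$ and $r=d$. Take $\sigma=1$. With probability at least $1/2$, conclusion (i) of Theorem 10 can hold only if*

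$$\varepsilon\ge c_m\min\Big\{1,\sqrt{d^{m-1}/\ell}\Big\}.$$

**Proof.** Let $\Pi$ be the orthogonal projection onto traceless symmetric tensors of order $m$. Put $U=\Pi\hat M_m$ and $q(x)=U[x^m]$. Since $q$ is harmonic and homogeneous, its mean is $\|U\|_F^2$ under $\hat P*N_1$ and $0$ under $P*N_1$. These two laws give the same mean to the polynomial $\|x\|^m$, and that mean is at most $C_md^{m/2}$.

If $Q=(1-\varepsilon)P*N_1+\varepsilon Q'$ is as in (i), then $Q'$ also gives this mean to $\|x\|^m$. Therefore

$$\|U\|_F^2=\varepsilon\int q\,dQ'\le C_m\,\varepsilon\,d^{m/2}\max_{\|u\|=1}|q(u)|. \tag{10}$$

The Gegenbauer formula reads

$$\langle\Pi x^{\otimes m},u^{\otimes m}\rangle=\sum_ja_j\langle x,u\rangle^{m-2j}\|x\|^{2j}\|u\|^{2j},\qquad a_0=1,\quad|a_j|\le C_md^{-j}.$$

For unit $u$ it expresses $q(u)$ as a combination, with bounded coefficients, of the errors $(\hat M_k-M_k)[u^k]$ for even $k\le m$. For an isotropic sub-Gaussian vector, the expected supremum over unit $u$ of the modulus of such an error is at most $C_k(\sqrt{d/\ell}+d^{k/2}/\ell)$ [17]. So with probability at least $3/4$ the maximum in (10) is at most $C_m(\sqrt{d/\ell}+d^{m/2}/\ell)$.

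Finally, expand $\ell^2\|U\|_F^2=\sum_{i,j}\langle\Pi X_i^{\otimes m},X_j^{\otimes m}\rangle$. The diagonal terms equal $(1+O(1/d))d^m$. The other terms are centred, are uncorrelated for distinct unordered pairs, and have variance at most $C_md^m$. By Chebyshev's inequality, $\|U\|_F^2\ge d^m/(2\ell)$ with probability at least $3/4$. Substituting both estimates in (10) gives the result. ■

It remains to translate Theorem 10 into error bounds. For a Borel set $A$, let $\beta_\sigma(A)$ be the supremum of $Q(A)$ over all laws $Q$ sharing their first $m$ moments with $\hat P*N_\sigma$. Let $\beta_0(A)$ be the same quantity for $\hat P$. These are the sharpest bounds obtainable by treating the estimated moments as exact. Any upper bound on them, such as a semidefinite relaxation, may be used in their place below.

**Proposition 12** *Under the hypotheses of Theorem 10, with probability at least $1-\delta$, every convex Borel set $C$ satisfies*

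$$P(X\notin C)\le\frac{2\,\beta_\sigma(C^c)}{1-\varepsilon}.$$

*If $g(P)>\sigma$, then on the same event every Borel set $A$ satisfies*

$$P(A)\le\frac{\beta_0(A)}{1-\varepsilon}.$$

**Proof.** A point outside $C$ lies on the boundary of an open halfspace disjoint from $C$. Adding Gaussian noise leaves it outside $C$ with probability at least $1/2$. With $Q$ from Theorem 10(i),

$$\frac{1-\varepsilon}2\,P(C^c)\le(1-\varepsilon)(P*N_\sigma)(C^c)\le Q(C^c)\le\beta_\sigma(C^c).$$

The second assertion follows directly from Theorem 10(ii). ■

The sets may be chosen after seeing the data. For novelty detection, $C$ is any convex acceptance region and the proposition bounds the false alarm rate.

For classification, apply the proposition to each class with $\delta/2$ in place of $\delta$. A hyperplane whose worst-case error under the regularised sample moments is at most $\beta$ for both classes has true error at most $2\beta/(1-\varepsilon)$. For $m=2$ this covers the classifier of [2] with regularised covariances. When both classes have Gaussian margin exceeding $\sigma$, no ridge is needed, any decision region is allowed, and the bound becomes $\beta/(1-\varepsilon)$.

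As an example, take the uniform law on $[-1,1]^d$. The moments of one coordinate lie in the interior of the one-dimensional moment set. Taking products shows that $g(P)\ge c_m$ for all $d$. Here $r=3d$, so all order $m$ bounds are valid within a factor $1/(1-\varepsilon)$ once $\ell\ge C_m\varepsilon^{-2}d^{m-1}\ln(2d/\delta)$. For fixed $\varepsilon,\delta$ and large $d$, this is fewer examples than there are moments to estimate.

## 5 Conclusions

We have shown that a perturbation of the first $m$ cumulants can be absorbed by a ridge on the covariance, of a size governed by the spectral norms of its flattenings. The constants do not involve the dimension. This yields a dimension-free guarantee for the semidefinite test in the two-signed moment problem, and a factorisation theorem for nonnegative polynomials. It also supplies the step needed to pass from the higher moment estimates of [1] to rigorous probability bounds.

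Several questions remain open. Our converse concerns perturbations of both signs at order $2m-2$, and we do not characterise realisability for one sign in every direction. We do not know whether the logarithm of $r$ in (8) is needed. Finally, the factor $4m^2$ cannot be replaced by a constant, since by Marcinkiewicz's theorem only Gaussian laws have finitely many nonzero cumulants. Its true order of growth is not determined here.
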